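# A Square-Root Width Law for White-Box Poisoning of Continuous Learners on Symmetric Multi-Index Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the width of a network limits its tolerance to clean-label poisoning when features must be learned. The label depends on bounded features in a randomly oriented subspace of $\mathbb R^d$ of fixed dimension, and the other directions carry Gaussian noise. An adversary who knows the task, the data and the learner's random seed moves the $n\ge d$ training inputs by a total distance $S$.

We consider every training procedure whose first layer, of width $m$, depends continuously on the inputs. This includes SGD and Adam, with or without clipping and noise, on smooth networks of any depth. If the task is invariant under $x\mapsto -x$, as XOR is, then a budget $S=O(n\sqrt{m/d})$ reduces the advantage over a constant guess to $O(\sqrt{m/d})$. The proof is topological and does not use the training dynamics.

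The bound is sharp. For $1\ll m\ll d$ and $n\gg d^2/m$, the largest budget under which a continuous learner can recover the subspace is $\Theta(n\sqrt{m/d})$ for every bounded task with an orthogonal symmetry, and $\Theta(n)$ for every bounded task without one. On XOR, mini-batch SGD on a quadratic network with small initialization reaches the threshold up to logarithms from $\tilde O(d)$ samples onward, provided no input moves by more than $\ln n$. The obstruction disappears if the seed is secret or the learner may be discontinuous.

## 1. Introduction

Training sets are often assembled from sources that an attacker can edit. It is therefore important to know how much tampering ordinary training can absorb, and how the answer depends on the size of the model.

Wang, Mianjy and Arora (2021) studied this question for an adversary who keeps the labels and moves the $n$ inputs by a total distance $S$. They showed that SGD absorbs $S=O(\sqrt n)$ on smooth convex problems at no cost in its rate. They also gave a guarantee for two-layer ReLU networks of width $m$ that stay near their initialization. Apart from logarithms and problem parameters, that guarantee requires $m\lesssim n/S^2$, which suggests that width is a liability. However, it is a sufficient condition for one algorithm, in a regime where no features are learned.

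We ask what relation between width and budget is necessary when features do have to be learned. For symmetric multi-index tasks, a known seed, and training that is continuous in the data, the answer is a *lower* bound on the width:

$$m\;\gtrsim\; d\,(S/n)^2 .$$

The cause is symmetry breaking. If a feature $\theta$ and its negative explain the data equally well, then each neuron that learns the feature must choose a sign. A continuous rule for making that choice is undecided on some datasets. We show that a dataset on which all $m$ neurons are undecided lies close to almost every clean dataset.

Our contributions are as follows.

1. **An attack on every continuous learner (Theorem 3.1).** For a fixed bounded task with a symmetry and $n\ge d$, a budget $O(n\sqrt{m/d})$ leaves the first layer with only random-level alignment to the features that the symmetry moves. The optimizer, depth and training time play no role. For $n=\tilde O(d)$ and polylogarithmic width, the budget is $\tilde O(\sqrt n)$.
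2. **A classification of bounded tasks (Theorem 3.2).** For $1\ll m\ll d$ and $n\gg d^2/m$, the optimal budget for continuous feature recovery is $\Theta(n\sqrt{m/d})$ if the task has a symmetry and $\Theta(n)$ otherwise.
3. **Optimality of SGD on XOR (Theorem 3.3).** With quadratic activations, small initialization and a logarithmic per-sample bound, mini-batch SGD meets the threshold up to logarithms.

### 1.1. Related work

**Poisoning.** The closest attack that applies to arbitrary learners is due to Mahloujifar et al. (2019). They use concentration of measure to amplify a failure probability of $1/\mathrm{poly}(n)$ by replacing $\tilde O(\sqrt n)$ examples. Our attack needs no assumption on the clean failure probability, because topology supplies the failures.

Other results concern particular models or algorithms. Yin et al. (2019) study Byzantine workers who hold gradient descent near a saddle point. Seddik and Seddik (2026) show that feature learning makes backdoors cheaper for a quadratic neuron. SGD on XOR is analyzed by Glasgow (2024) for clean data, and by LaBonte and Muthukumar (2026) in the presence of a spurious feature.

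**Size and robustness.** Bubeck and Sellke (2021) prove that smooth interpolation of noisy data requires many parameters. Their law concerns sensitivity to the test input, and ours concerns sensitivity to the training set. The ratio $\sqrt{m/d}$ appears as a sufficient noise condition in the noisy power method of Hardt and Price (2014), and our positive results use the same mechanism. We know of no earlier result that makes this ratio necessary for all continuous algorithms.

**Topology.** The observation that a continuous device cannot always make a discrete choice is what Lamport (2012) calls Buridan's principle. Related obstructions occur in nonlinear approximation (DeVore et al., 1989) and canonicalization (Dym et al., 2024). Our main tool is a variant of Gromov's (2003) waist inequality. For odd maps on Gaussian space, a sharp form is Theorem 4.2 of Akopyan and Karasev (2018). We need an additional Hamming factor and all prime orders. We obtain them by combining Dold's (1983) theorem, the necklace parametrization of Alon (1987), and an argument from Schechtman's (1989) proof of Dvoretzky's theorem.

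## 2. Problem Setup and Preliminaries

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $P_W$ for the orthogonal projection onto the row space of $W$. Constants $c,C>0$ are absolute unless stated otherwise.

**Tasks.** A task is the law $\mathcal P$ of a pair $(z,y)\in\mathbb R^r\times\{\pm1\}$ with $\mathbb E\|z\|<\infty$. It is *bounded* if $z$ is bounded. A *frame* is a matrix $\Theta\in\mathbb R^{d\times r}$ with orthonormal columns. The learner sees $n$ independent copies of $(x,y)$, where

$$x=\Theta z+(I-\Theta\Theta^\top)g,\qquad g\sim\mathcal N(0,I_d)\text{ independent of }(z,y).$$

Unless stated otherwise, $\Theta$ is uniformly random and unknown to the learner. Inputs have norm about $\sqrt d$.

A *symmetry* of the task is an orthogonal matrix $Q\ne I$ such that $(Qz,y)$ has law $\mathcal P$. Together with $I$, the symmetries form a compact Lie group $\mathrm{Sym}(\mathcal P)$. Such a group is finite or contains a circle, so a task with a symmetry has one of prime order.

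The matrix $-I$ is a symmetry of even parities and of Gaussian index models with an even link function. It is also a symmetry of the **XOR task**, in which $z$ is uniform on $\{\pm e_1,\pm e_2\}$ and $y=1$ exactly when $z=\pm e_1$.

**Learners.** A learner of width $m$ maps a sample and a random seed to a matrix $W\in\mathbb R^{m\times d}$ and a measurable function $h:\mathbb R^m\to\mathbb R$. Its error on clean data is $L=\mathbb P(y\,h(Wx)\le0)$.

**Assumption 1 (Continuity).** For each seed and each label sequence, $W$ is a continuous function of the inputs $(x_1,\dots,x_n)$.

We call such learners *continuous*. Nothing is assumed about how $h$ is chosen. The assumption holds for any fixed number of steps of SGD, momentum or Adam on a network with continuously differentiable activations and loss. It continues to hold with weight decay, dropout, gradient clipping, added noise, and coordinatewise medians or trimmed means of gradients. Selecting among $N$ continuous learners by an arbitrary rule gives a continuous learner of width $Nm$: stack the first layers and let $h$ select.

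**Adversary.** The adversary knows $\Theta$, the sample, the learner and its seed. It keeps the labels and replaces $x_i$ by $\tilde x_i=x_i+\delta_i$, subject to

$$\sum_{i=1}^n\|\delta_i\|\le S,\qquad \max_i\|\delta_i\|\le B .$$

These are the constraints of Regime A in Wang et al. (2021).

**A warm-up.** Let $r=1$, and suppose that the learner can compute $\theta\theta^\top$ from the data. It draws a Gaussian $m\times d$ matrix $\Gamma$ and returns $W=\Gamma\theta\theta^\top$. This rule is continuous and recovers the feature almost surely. However, $\theta$ lies within angle about $\sqrt{m/d}$ of $\ker\Gamma$, so tilting the data by that angle gives $W=0$. We will show that no continuous rule does substantially better.

A uniformly random $m$-dimensional row space has $\mathbb E\|P_W\Theta\|_F^2=mr/d$. Our first observation is that later layers cannot compensate for such weak alignment.

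**Proposition 2.1.** If $\|P_W\Theta\|_F\le\Delta\le1/2$, then for every $h$,

$$L\ge\min\{\mathbb P(y=1),\mathbb P(y=-1)\}-\tfrac12\Delta(1+\mathbb E\|z\|).$$

Next we state the geometric tool. For a prime $p$, let $\Sigma_p$ be the simplex of probability distributions on $\mathbb Z_p$. The group $\mathbb Z_p$ acts on $\Sigma_p$ by translation, and we identify group elements with point masses.

**Theorem 2.2.** Let $\mathbb Z_p$ act orthogonally on Euclidean spaces $E$ and $V$, where $\dim V=k\ge1$ and $V$ has no nonzero fixed vector. Give $E\times\Sigma_p^n$ the diagonal action and the metric

$$\|G-G'\|+\frac1{\sqrt n}\sum_{i=1}^n\mathrm{TV}(s_i,s_i').$$

Let $F:E\times\Sigma_p^n\to V$ be continuous and equivariant. Let $G$ be standard Gaussian in $E$, and let $\varepsilon$ be independent and uniform in $\mathbb Z_p^n$. For any $\beta\in(0,1/2]$, with probability at least $1-\beta$, the point $(G,\varepsilon)$ is within distance $C\sqrt{k\ln p+\ln(1/\beta)}$ of a zero of $F$.

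## 3. Main Results

We begin with the attack.

**Theorem 3.1 (Attack on all continuous learners).** Let the task have a symmetry $Q$ of prime order $p$, and let $\Pi$ be the projection onto the vectors fixed by $Q$. Let $\beta\in(0,1/2]$, set $K=mr\ln p+\ln(1/\beta)$, and suppose that $d\ge CK$. Fix any continuous learner of width $m$ and any seed, and write $\rho=\max_i\|z_i\|$.

With probability at least $1-\beta$ over $\Theta$ and the sample, there is a perturbation with

$$S\le C(1+\rho)\Big(n\sqrt{K/d}+\sqrt{Kn}\Big),\qquad B\le2\rho+C\sqrt{r+\ln(n/\beta)},$$

on which the learner returns a first layer satisfying

$$\|P_W\Theta(I-\Pi)\|_F\le C\sqrt{K/d}.$$

In particular, if $Q$ fixes no nonzero vector, then

$$L\ge\min\{\mathbb P(y=1),\mathbb P(y=-1)\}-C(1+\mathbb E\|z\|)\sqrt{K/d}.$$

For XOR with $n\ge d$, the two classes are at distance $\sqrt2$, while the attack moves the average input by only $O(\sqrt{m/d})$. More data and longer training do not improve this ratio.

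The next theorem shows that the bound is sharp and that symmetry is exactly what causes it. Fix $\epsilon\in(0,1/2]$. A learner *tolerates* $S$ if, with probability at least $9/10$, every perturbation of total size at most $S$ yields $\|(I-P_W)\Theta\|_F\le\epsilon$. No bound on $B$ is imposed here. Let $S^*$ be the supremum of the budgets tolerated by continuous learners of width $m$.

**Theorem 3.2 (Classification).** For every bounded task there are $c,C>0$, depending only on the task and $\epsilon$, such that the following hold whenever $C\le m\le cd$ and $n\ge Cd^2/m$.

1. If the task has a symmetry, then $c\,n\sqrt{m/d}\le S^*\le C\,n\sqrt{m/d}$.
2. If the task has no symmetry, then $cn\le S^*\le Cn$, and width $r$ suffices for the lower bound.
3. In both cases, a learner of width $r$ tolerates $cn$ if Assumption 1 is dropped. A continuous learner of width $r$ achieves the same accuracy and success probability against any adversary with budget $cn$ who does not see the seed.

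The learner in Theorem 3.2 knows the task and is not computationally efficient. On XOR, ordinary training nearly matches it and needs only a near-linear sample size. Algorithm 2 in Appendix A is one-pass mini-batch SGD with the logistic loss, on a two-layer network with quadratic activations and small Gaussian initialization.

**Theorem 3.3 (SGD reaches the threshold).** Consider the XOR task. Let $m$ be even, $C\le m\le d$, and $n\ge d\ln^Cn$, with $n\ge C$. For every frame $\Theta$, the following holds with probability at least $1-1/n-Ce^{-m/C}$ over the sample and initialization. Simultaneously for all perturbations with

$$S\le\frac{n\sqrt{m/d}}{\ln^Cn},\qquad B\le\ln n,$$

Algorithm 2 returns a network with $L\le1/n$.

For constant $\beta$ and large $n$, the attack of Theorem 3.1 on XOR satisfies $B\le\ln n$. Thus, for $m\le cd$, the two theorems determine the breakdown budget of Algorithm 2 up to logarithms. No continuous defense of the same width improves on it by more than logarithmic factors.

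We close with two extensions. ReLU training is not continuous, because the derivative of the activation jumps at zero. Consider a learner that makes a fixed number of updates to a state containing $W$, starting from a state determined by the seed. Each update is a continuous function of the state, the inputs, and the values used for the ReLU derivative at finitely many pre-activations. The pre-activations are continuous functions of the state and the inputs. Call a run *valid* if each derivative value is $1$ at a positive pre-activation, $0$ at a negative one, and any number in $[0,1]$ at zero.

**Corollary 3.4 (ReLU).** For such a learner, the conclusion of Theorem 3.1 holds for some valid run on the perturbed data.

If the seed does not break the symmetry, we need neither Gaussian noise nor high dimension.

**Proposition 3.5 (Equivariant learners).** Fix a frame $\Theta$ and let $H=I-2\Theta\Theta^\top$. Let the data come from any distribution invariant under $(x,y)\mapsto(Hx,y)$. Suppose that a continuous learner, with its seed fixed, satisfies $W(Hx_1,\dots,Hx_n)=W(x_1,\dots,x_n)H$. For $\beta\in(0,1/2]$, with probability at least $1-\beta$, a budget

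$$S\le C\max_i\|\Theta^\top x_i\|\,\sqrt{n\,(mr+\ln(1/\beta))}$$

suffices to force $W\Theta=0$.

SGD on a smooth network whose first layer starts at zero satisfies this equivariance condition.

## 4. Proof Sketch

Take $Q=-I$. We describe a dataset by a frame $A$ and signs $s_i$, so that the signal in the $i$-th input is $s_iAz_i$. The descriptions $(A,s)$ and $(-A,-s)$ give the same data and hence the same trained layer $W$. After relaxing the signs to $[-1,1]$, the map $(A,s)\mapsto WA$ is therefore continuous and odd.

This map has only $mr$ output coordinates. Theorem 2.2 gives a zero that differs from the clean description by a tilt of $O(\sqrt{mr/d})$ and a total sign change of $O(\sqrt{mrn})$. At that zero, $W$ annihilates a matrix close to $\Theta$.

Both kinds of move are needed. A learner may break the tie with its seed, as in the warm-up, or by counting which of two mirror-image clusters has more points. Tilting defeats the first rule and changing signs defeats the second.

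The positive results use the fact that a Gaussian layer has $\|\Gamma\theta\|/\|\Gamma\|\approx\sqrt{m/d}$. Errors below this ratio cannot cancel the initial overlap.

## 5. Conclusion

For continuous learners on bounded symmetric multi-index tasks, the optimal tolerance to white-box poisoning grows as the square root of the width, in the range of Theorem 3.2. A budget linear in $n$ requires width proportional to the dimension, a secret seed, or a discontinuous step.

Two limitations remain. First, we prove that the attack exists, but we do not bound the time or numerical precision needed to find it. Second, Corollary 3.4 lets the adversary choose subgradients at exact ties, so it does not cover a fixed convention such as $\sigma'(0)=0$.

## References

Akopyan, A. and Karasev, R. Gromov's waist of non-radial Gaussian measures and radial non-Gaussian measures. arXiv:1808.07350, 2018.

Alon, N. Splitting necklaces. *Advances in Mathematics*, 1987.

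Bubeck, S. and Sellke, M. A universal law of robustness via isoperimetry. *NeurIPS*, 2021.

DeVore, R., Howard, R., and Micchelli, C. Optimal nonlinear approximation. *Manuscripta Mathematica*, 1989.

Dold, A. Simple proofs of some Borsuk–Ulam results. *Contemporary Mathematics* 19, 1983.

Donoho, D. and Liu, R. The "automatic" robustness of minimum distance functionals. *Annals of Statistics*, 1988.

Dym, N., Lawrence, H., and Siegel, J. Equivariant frames and the impossibility of continuous canonicalization. *ICML*, 2024.

Glasgow, M. SGD finds then tunes features in two-layer neural networks with near-optimal sample complexity: A case study in the XOR problem. *ICLR*, 2024.

Gromov, M. Isoperimetry of waists and concentration of maps. *Geometric and Functional Analysis*, 2003.

Hardt, M. and Price, E. The noisy power method: A meta algorithm with applications. *NeurIPS*, 2014.

LaBonte, T. and Muthukumar, V. SGD provably prioritizes a shortcut spurious feature in the XOR model. arXiv:2606.30444, 2026.

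Lamport, L. Buridan's principle. *Foundations of Physics*, 2012.

Mahloujifar, S., Diochnos, D., and Mahmoody, M. The curse of concentration in robust learning. *AAAI*, 2019.

Matoušek, J. *Using the Borsuk–Ulam Theorem*. Springer, 2003.

Schechtman, G. A remark concerning the dependence on ε in Dvoretzky's theorem. *Geometric Aspects of Functional Analysis*, 1989.

Seddik, I. and Seddik, M. E. A. Why backdooring neural networks is so easy? arXiv:2609.36117, 2026.

Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.

Wang, Y., Mianjy, P., and Arora, R. Robust learning for data poisoning attacks. *ICML*, 2021.

Yin, D., Chen, Y., Ramchandran, K., and Bartlett, P. Defending against saddle point attack in Byzantine-robust distributed learning. *ICML*, 2019.

## A. Algorithm details

The first algorithm is a continuous version of minimum distance estimation (Donoho and Liu, 1988). Let $\mathbf e_y=(\mathbb 1[y=1],\mathbb 1[y=-1])$, and define the $\mathbb C^2$-valued functions

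$$\Psi(t)=e^{\|t\|^2/2}\,\mathbb E\big[e^{\mathrm i\langle t,z\rangle}\mathbf e_y\big],\qquad \hat\Psi(v)=\frac{e^{\|v\|^2/2}}n\sum_{j=1}^ne^{\mathrm i\langle v,\tilde x_j\rangle}\mathbf e_{y_j}.$$

Fix a continuous function $\chi$ that equals $0$ on $(-\infty,1/3]$ and $1$ on $[2/3,\infty)$. We apply it to symmetric matrices through their eigenvalues.

**Algorithm 1** Soft minimum distance learner, with tolerance $\lambda>0$

1. For each frame $\Theta'$, let $\hat D(\Theta')=\sup_{\|v\|\le1}\|\hat\Psi(v)-\Psi(\Theta'^\top v)\|$.
2. Let $\mu$ be the probability measure on frames whose density with respect to the uniform measure is proportional to $(\min\hat D+\lambda-\hat D)_+$.
3. Let $M=\int\Theta'\Theta'^\top d\mu$.
4. If the task has no symmetry, return $W=\int\Theta'^\top d\mu$. Otherwise return $W=\Gamma\chi(M)$, where the seed $\Gamma$ is a standard Gaussian $m\times d$ matrix.

The function $\hat D$ is jointly continuous in the frame and the inputs, and the normalizing constant in step 2 is positive. Hence Algorithm 1 is continuous.

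The second algorithm trains $f(x)=\frac12(\|W^+x\|^2-\|W^-x\|^2)$, where $W^\pm\in\mathbb R^{(m/2)\times d}$, with the loss $\ell(u)=\ln(1+e^{-u})$.

**Algorithm 2** Mini-batch SGD

1. Set $T=2\lceil10\ln n\rceil$ and $b=\lfloor n/T\rfloor$. Fix disjoint batches $I_1,\dots,I_T$ of size $b$.
2. Initialize $W_0^\pm=\tau\Gamma^\pm$, with independent standard Gaussian matrices $\Gamma^\pm$ and $0<\tau\le n^{-20}$.
3. For $t=1,\dots,T$, take a gradient step of size $4$ on $\frac1b\sum_{i\in I_t}\ell(y_if(\tilde x_i))$.
4. Return the last iterate.

## B. Proofs of theorems

### B.1. Proofs of Section 2

We first relate alignment to classification error.

*Proof of Proposition 2.1.* Let the columns of $U$ be an orthonormal basis of the row space of $W$, and let $N=U^\top\Theta$. The prediction is a function of $U^\top x$, whose law given $(z,y)$ is $\mathcal N(Nz,I-NN^\top)$. The eigenvalues $\lambda_j$ of $NN^\top$ sum to at most $\Delta^2\le1/4$. The KL divergence of this law from $\mathcal N(0,I)$ is therefore

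$$\frac12\Big(\|Nz\|^2+\sum_j\big(-\lambda_j-\ln(1-\lambda_j)\big)\Big)\le\frac12\big(\Delta^2\|z\|^2+\Delta^4\big).$$

By Pinsker's inequality, $(U^\top x,y)$ is within total variation $\Delta(1+\mathbb E\|z\|)/2$ of a pair whose first component is independent of $y$. For such a pair, every predictor errs with probability at least $\min\{\mathbb P(y=1),\mathbb P(y=-1)\}$. □

For the waist inequality we use two standard results.

- **Dold's theorem** (see Matoušek, 2003, Chapter 6). There is no continuous equivariant map from the join of $k+1$ copies of $\mathbb Z_p$ to a $(k-1)$-sphere on which $\mathbb Z_p$ acts freely.
- **Dudley's inequality** (Vershynin, 2018, Theorem 8.1.6). Suppose that the increments of a process have subgaussian norm bounded by a metric with covering numbers $\mathcal C(\eta)$ and diameter $D$. With probability at least $1-2e^{-t^2}$, its oscillation is at most $C\big(\int_0^D\sqrt{\ln\mathcal C(\eta)}\,d\eta+tD\big)$.

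*Proof of Theorem 2.2.* The zero set of $F$ is closed. It is nonempty because it contains the fixed point at which $G=0$ and every $s_i$ is uniform. Let $\varphi$ be the distance to this set, and let $\bar\varphi=\mathbb E\varphi(G,\varepsilon)$.

The function $\varphi$ is $1$-Lipschitz in $G$, and it changes by at most $n^{-1/2}$ when one $\varepsilon_i$ changes. Gaussian concentration and the bounded differences inequality give

$$\mathbb P\big(|\varphi(G,\varepsilon)-\bar\varphi|>t\big)\le2e^{-ct^2}.\tag{1}$$

It remains to prove $\bar\varphi\le C\sqrt{k\ln p}$. We construct a random family of points that always contains a zero, and show that $\varphi$ is nearly constant on it.

*A family that contains a zero.* A point of the join is a pair $(t,a)$, where $t=(t_0,\dots,t_k)$ is a probability vector and $a\in\mathbb Z_p^{k+1}$, with $a_j$ ignored when $t_j=0$. The group translates all the $a_j$ together. Split $(0,1]$ into consecutive left-open intervals of lengths $t_0,\dots,t_k$, and let $\alpha$ be the step function that equals $a_j$ on the $j$-th interval.

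Draw independent standard Gaussian vectors $G_0,\dots,G_k\in E$, independent of $\varepsilon$. With these and $\varepsilon$ fixed, define

$$G(t,a)=\sum_j\sqrt{t_j}\,(a_j\cdot G_j),\qquad s_i(t,a)=\text{law of }\varepsilon_i+\alpha(\omega_i),$$

where $\omega_i$ is uniform on $((i-1)/n,i/n]$. This map from the join is continuous and equivariant. Since $p$ is prime, the action on the unit sphere of $V$ is free. Hence $F$ vanishes somewhere on the family, since otherwise $F/\|F\|$ would contradict Dold's theorem.

At such a zero, put $u_j=\sqrt{t_j}$ and $h_i=\alpha(i/n)$. Then $s_i$ is the point mass at $\varepsilon_i+h_i$ for all but at most $k$ indices. Define

$$X_a(u,h)=\varphi\Big(\sum_ju_j(a_j\cdot G_j),\ \varepsilon+h\Big),\qquad u\in\mathbb S^k,\ h\in\mathcal H_a .$$

Here $\mathcal H_a$ is the set of sequences that take the values $a_0,\dots,a_k$ on consecutive, possibly empty, blocks. We have shown that, for every outcome,

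$$\min_{a,u,h}X_a(u,h)\le\frac{\min\{k,n\}}{\sqrt n}\le\sqrt k.\tag{2}$$

*Increments.* Fix $a$. The vectors $a_j\cdot G_j$ are independent standard Gaussians, so each $X_a(u,h)$ has the law of $\varphi(G,\varepsilon)$.

For unit vectors $u,u'$, let $G^\pm=\frac12\sum_j(u_j\pm u_j')(a_j\cdot G_j)$. These two vectors are independent because $u+u'\perp u-u'$. We have

$$X_a(u,h)-X_a(u',h)=\varphi(G^++G^-,\varepsilon+h)-\varphi(G^+-G^-,\varepsilon+h).$$

Given $G^+$ and $\varepsilon$, this is an odd, $\|u-u'\|$-Lipschitz function of a standard Gaussian vector. Its subgaussian norm is therefore at most $C\|u-u'\|$.

Now let $h,h'$ differ on a set $\mathcal I$. Condition on the Gaussian vectors and on $\varepsilon_i$ for $i\notin\mathcal I$. The difference $X_a(u,h)-X_a(u,h')$ has mean zero, because both $\varepsilon+h$ and $\varepsilon+h'$ are uniform on the coordinates in $\mathcal I$. Each of those coordinates changes the difference by at most $2/\sqrt n$, so its subgaussian norm is at most $C\sqrt{|\mathcal I|/n}$.

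Thus $X_a$ has subgaussian increments for the metric $\|u-u'\|+\sqrt{|\mathcal I|/n}$, which has diameter at most $3$.

*Chaining.* An element of $\mathcal H_a$ is specified by integer cuts $0\le n_1\le\dots\le n_k\le n$. For $\eta\in(0,1]$, divide $\{0,\dots,n\}$ into at most $k/\eta^2+1$ consecutive cells of diameter at most $\eta^2n/k$. Two sequences whose corresponding cuts lie in the same cells differ in at most $\eta^2n$ places. There are at most $(e(1+\eta^{-2}))^k$ nondecreasing assignments of cuts to cells.

Combining this with a net of $\mathbb S^k$ gives $\ln\mathcal C(2\eta)\le Ck\ln(3/\eta)$. Dudley's inequality, together with (1) at one base point, yields

$$\mathbb P\Big(\min_{u,h}X_a(u,h)<\bar\varphi-C(\sqrt k+t)\Big)\le4e^{-t^2}.$$

Take $t^2=\ln(8p^{k+1})$ and a union bound over $a$. With probability at least $1/2$, all the values $X_a(u,h)$ are at least $\bar\varphi-C\sqrt{k\ln p}$. Comparison with (2) gives the required bound on $\bar\varphi$. □

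### B.2. Proofs of Section 3

We use the standard bounds for an $N\times k$ standard Gaussian matrix. Its largest singular value is at most $\sqrt N+\sqrt k+t$, and for $N\ge k$ its smallest is at least $\sqrt N-\sqrt k-t$. Each bound holds with probability at least $1-e^{-t^2/2}$.

#### B.2.1. Proof of Theorem 3.1

*Proof of Theorem 3.1.* We parametrize datasets in a way that is invariant under the symmetry, and then apply Theorem 2.2.

*The parametrization.* Draw independent pairs $(z_i^\circ,y_i)\sim\mathcal P$ and vectors $g_i\sim\mathcal N(0,I_d)$. Let $E=\mathbb R^{d\times r}$, on which the generator of $\mathbb Z_p$ acts by $G\mapsto GQ^{-1}$.

Let $A(G)$ be the Frobenius projection of $2G/\sqrt d$ onto the convex set $\{A:\|A\|\le1\}$. This projection caps the singular values at $1$. The map $A$ is $(2/\sqrt d)$-Lipschitz and satisfies $A(GQ^{-1})=A(G)Q^{-1}$.

Let $R=\sqrt r+\sqrt{2\ln(4n/\beta)}$, and let $[v]$ be the projection of $v\in\mathbb R^r$ onto the ball of radius $R$. For $s_i\in\Sigma_p$, write $Q^{s_i}=\sum_as_i(a)Q^a$. Define

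$$x_i(G,s)=g_i+A(G)\Big(Q^{s_i}z_i^\circ-[A(G)^\top g_i]\Big).\tag{3}$$

The generator multiplies $A(G)$ on the right by $Q^{-1}$, and multiplies the vector in parentheses by $Q$. It therefore leaves every $x_i(G,s)$ unchanged.

Let $W(G,s)$ be the layer trained on these inputs with labels $y_i$, and set

$$F(G,s)=W(G,s)\,A(G)\,(I-\Pi).$$

This continuous map takes values in $V=\{N\in\mathbb R^{m\times r}:N\Pi=0\}$, whose dimension lies between $1$ and $mr$. Since $Q$ commutes with $\Pi$, the map is equivariant for the action $N\mapsto NQ^{-1}$. A fixed element of $V$ satisfies $N=N\Pi=0$. Hence Theorem 2.2 applies for every value of $(z_i^\circ,y_i,g_i)_{i\le n}$.

*The clean sample.* Draw $(G,\varepsilon)$ as in Theorem 2.2, independently of everything else. Set

$$\Theta=G(G^\top G)^{-1/2},\qquad z_i=Q^{\varepsilon_i}z_i^\circ,\qquad x_i=g_i+\Theta(z_i-\Theta^\top g_i).$$

Then $\Theta$ and the sample have the required joint law. Each of the following events has probability at least $1-\beta/4$, where we use $d\ge CK$.

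- The smallest singular value of $G$ is at least $\sqrt d/2$, so that $A(G)=\Theta$.
- We have $\|\Theta^\top g_i\|\le R$ for all $i$.
- The matrix with rows $g_i$ has norm at most $\sqrt n+2\sqrt d$.
- There is a zero $(G',s')$ of $F$ within distance $C\sqrt K$ of $(G,\varepsilon)$.

Assume that all four hold. The first two give $x_i=x_i(G,\varepsilon)$. The adversary presents $\tilde x_i=x_i(G',s')$. With $A'=A(G')$, the last event gives

$$\Delta:=\|A'-\Theta\|_F\le C\sqrt{K/d},\qquad\sum_i\mathrm{TV}(s_i',\varepsilon_i)\le C\sqrt{Kn}.\tag{4}$$

*The effect.* The trained layer satisfies $WA'(I-\Pi)=0$. Therefore

$$\|P_W\Theta(I-\Pi)\|_F=\|P_W(\Theta-A')(I-\Pi)\|_F\le\Delta.\tag{5}$$

When $\Pi=0$, Proposition 2.1 gives the error bound.

*The cost.* Both $x_i$ and $\tilde x_i$ lie within $\rho+R$ of $g_i$, which gives the bound on $B$. Moreover,

$$\delta_i=A'(Q^{s_i'}z_i^\circ-z_i)+(A'-\Theta)(z_i-\Theta^\top g_i)-A'\big([A'^\top g_i]-[\Theta^\top g_i]\big).$$

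Since $\|A'\|\le1$ and $[\cdot]$ is $1$-Lipschitz,

$$\|\delta_i\|\le2\rho\,\mathrm{TV}(s_i',\varepsilon_i)+\rho\Delta+\|(A'-\Theta)\Theta^\top g_i\|+\|(A'-\Theta)^\top g_i\|.$$

By Cauchy–Schwarz and the third event, every matrix $N$ satisfies

$$\sum_i\|Ng_i\|\le\sqrt n\,(\sqrt n+2\sqrt d)\,\|N\|_F,$$

even if $N$ depends on the data. Summing over $i$ and using (4), we obtain

$$\sum_i\|\delta_i\|\le C\rho\sqrt{Kn}+\rho n\Delta+2\Delta\big(n+2\sqrt{nd}\big)\le C(1+\rho)\Big(n\sqrt{K/d}+\sqrt{Kn}\Big).\qquad\square$$

#### B.2.2. Proof of Theorem 3.2

In this subsection, constants may depend on the bounded task and on $\epsilon$. For two frames, let

$$D(\Theta,\Theta')=\sup_{\|v\|\le1}\|\Psi(\Theta^\top v)-\Psi(\Theta'^\top v)\|.$$

The first lemma shows that $D$ identifies the frame up to symmetry, with constants that do not depend on the dimension.

**Lemma B.1.** (a) For every $\epsilon_0>0$ there is $c_0>0$, independent of $d$, such that $D(\Theta,\Theta')\le c_0$ implies $\|\Theta'-\Theta Q\|_F\le\epsilon_0$ for some $Q\in\mathrm{Sym}(\mathcal P)$.

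(b) For all frames, $\|\Theta'\Theta'^\top-\Theta\Theta^\top\|_F\le C\,D(\Theta,\Theta')$.

*Proof of Lemma B.1.* Since $z$ is bounded, $\Psi$ is real analytic. Moreover, $\Psi$ is not constant on any line $\mathbb R\xi$ with $\xi\ne0$. If it were, summing its two coordinates would show that the bounded variable $\langle\xi,z\rangle$ has law $\mathcal N(0,\|\xi\|^2)$.

(a) Suppose that $D=0$. By analyticity, $\Psi(\Theta^\top v)=\Psi(\Theta'^\top v)$ for all $v$. If $\Theta^\top w=0$, then $\Psi$ is constant on $\mathbb R\,\Theta'^\top w$, so $\Theta'^\top w=0$. The two frames therefore have the same span, and $\Theta'=\Theta Q$ for an orthogonal $Q$. The identity $\Psi(t)=\Psi(Q^\top t)$ then says that $Q\in\mathrm{Sym}(\mathcal P)$.

Any two frames can be moved isometrically into $\mathbb R^{2r}$ without changing $D$ or $\min_Q\|\Theta'-\Theta Q\|_F$. Both quantities are continuous on the compact set of pairs of frames in $\mathbb R^{2r}$, and the second vanishes whenever the first does. This proves (a).

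(b) The seminorm $\xi\mapsto\sup_{\|u\|\le1/4}\|\partial_\xi\Psi(u)\|$ is a norm, by analyticity and the first paragraph. Taylor's theorem then gives $\epsilon_0\in(0,1/2)$ such that

$$\sup_{\|u\|\le1/4}\|\Psi(u+\xi)-\Psi(u)\|\ge c\|\xi\|\qquad\text{whenever }\|\xi\|\le\epsilon_0.\tag{6}$$

Let $c_0$ be given by (a). If $D>c_0$, the claim is immediate. Otherwise $\Theta'^\top\Theta$ has smallest singular value at least $1/2$.

Take a unit vector $w$ with $\Theta^\top w=0$, and put $\xi=\Theta'^\top w/2$, so that $\|\xi\|\le\epsilon_0$. Every $u$ with $\|u\|\le1/4$ equals $\Theta'^\top\Theta t$ for some $t$ with $\|t\|\le1/2$. Apply the definition of $D$ at $v=\Theta t$ and at $v=\Theta t+w/2$. This gives $\|\Psi(u+\xi)-\Psi(u)\|\le2D$, so (6) yields $\|\Theta'^\top w\|\le CD$. Finally,

$$\|\Theta'\Theta'^\top-\Theta\Theta^\top\|_F^2=2\|(I-\Theta\Theta^\top)\Theta'\|_F^2\le2r(CD)^2.\qquad\square$$

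The second lemma locates the measure computed by Algorithm 1.

**Lemma B.2.** Set $\lambda=C(S/n+\sqrt{d/n})$. With probability at least $0.95$, for every perturbation of total size at most $S$, the measure $\mu$ is supported on frames with $D(\Theta,\Theta')\le3\lambda$.

*Proof of Lemma B.2.* On clean data, $\mathbb E\hat\Psi(v)=\Psi(\Theta^\top v)$. Symmetrization and the contraction inequality, applied to the sine and cosine, give

$$\mathbb E\hat D(\Theta)\le C\sqrt{(1+\mathbb E\|x\|^2)/n}\le C\sqrt{d/n}.$$

A perturbation changes $\hat\Psi$ by at most $\sqrt e\,S/n$ on the unit ball. By Markov's inequality, with probability at least $0.95$ we have $\hat D(\Theta)\le\lambda$ for all perturbations. Every $\Theta'$ in the support of $\mu$ then has $\hat D(\Theta')\le2\lambda$, and the triangle inequality gives the claim. □

*Proof of Theorem 3.2.* **Upper bounds on $S^*$.** If the task has a symmetry, choose one of prime order and apply Theorem 3.1 with $\beta=1/2$. Since $n\ge d$, the budget is at most $Cn\sqrt{m/d}$. Since $I-\Pi\ne0$ and $m\le cd$, the attack gives

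$$\|(I-P_W)\Theta\|_F^2\ge\|(I-P_W)\Theta(I-\Pi)\|_F^2\ge1-O(m/d)>1/4.$$

For an arbitrary task, replace $x_i$ by $g_i$. The expected cost is $O(n)$. The trained layer is then independent of $\Theta$, so $\mathbb E\|P_W\Theta\|_F^2\le mr/d$. By Markov's inequality, with probability at least $1/2$ the cost is at most $Cn$ and recovery fails.

**Lower bounds on $S^*$.** We use Algorithm 1 on the event of Lemma B.2.

Suppose first that the task has no symmetry and $S=cn$. By the choice of $c$ and $C$, we can make $\lambda$ smaller than any given constant. Lemma B.1(a) gives $\|W^\top-\Theta\|_F\le\epsilon$, and hence $\|(I-P_W)\Theta\|_F\le\epsilon$. This layer has $r$ rows and can be padded with zeros.

For any task, Lemma B.1(b) gives $\|M-\Theta\Theta^\top\|_F\le\kappa$ with $\kappa=O(\lambda)$. If $\kappa\le1/3$, then $\chi(M)$ is the projection onto the top $r$ eigenvectors of $M$. It is a nearest rank-$r$ projection to $M$, so

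$$\|(I-\chi(M))\Theta\|_F\le\|\chi(M)-\Theta\Theta^\top\|_F\le2\kappa.\tag{7}$$

Now let $S=cn\sqrt{m/d}$. Since $n\ge Cd^2/m$, we can ensure that $\kappa\le\min\{\epsilon/2,\sqrt{m/d}/20\}$. With probability at least $0.95$, we have $\|\Gamma\|\le3\sqrt d$ and the smallest singular value of $\Gamma\Theta$ is at least $\sqrt m/2$. Every unit vector $v$ in the range of $\chi(M)$ then satisfies

$$\|\Gamma v\|\ge\tfrac12\sqrt m\,(1-2\kappa)-6\kappa\sqrt d>0 .$$

Hence $P_W=\chi(M)$ for every admissible perturbation, and (7) proves recovery.

**Part 3.** With $S=cn$ we can ensure that $\kappa\le\epsilon/2$. A discontinuous learner returns an orthonormal basis of the range of $\chi(M)$. A learner with a secret seed returns $\Gamma\chi(M)$ with $\Gamma$ of size $r\times d$. In that case $\Gamma$ is independent of $M$, so $P_W=\chi(M)$ almost surely. In both cases (7) applies. □

#### B.2.3. Proof of Theorem 3.3

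Let $\theta_1,\theta_2$ be the columns of $\Theta$. We analyze $W^+$ and omit the superscript. The analysis of $W^-$ is the same, with the labels negated and $\theta_1,\theta_2$ exchanged. Define

$$J=\theta_1\theta_1^\top,\qquad\bar M=\tfrac12I+\mathbb E[yxx^\top]=\tfrac12\big(I+\theta_1\theta_1^\top-\theta_2\theta_2^\top\big).$$

Then $\|\bar M\|=1$ and $\|\bar M^j-J\|\le2^{-j}$ for $j\ge1$. The first lemma shows that long products of matrices near $\bar M$ nearly have low rank.

**Lemma B.3.** Let $\Lambda=N_1\cdots N_j$, where $1\le j\le T$ and $\|N_t-\bar M\|\le\alpha\le1/T$. Then $\|\Lambda\|\le e$ and $\|\Lambda-J\|\le eT\alpha+2^{-j}$. If also $j\ge T/2$, then for every matrix $U$ and each $Y\in\{U\Lambda,\,U(\Lambda-J)\}$,

$$\|Y\|_F\le\sqrt{T+1}\,\|Y\|+n^{-3}\|U\|.$$

*Proof of Lemma B.3.* The first claim follows from $(1+1/T)^T\le e$. The second follows by telescoping against $\bar M^j$.

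For the third, note that $\|N_t-J\|\le2/3$, so $\prod_t(N_t-J)$ has norm at most $(2/3)^{T/2}\le n^{-4}$. Its difference from $\Lambda$ telescopes into $j$ terms, each of which contains the rank-one factor $J$. Hence all but $T+1$ of the at most $d$ singular values of $Y$ are bounded by $n^{-4}\|U\|$. □

The next lemma controls Gaussian sums whose coefficients are chosen after seeing the data.

**Lemma B.4.** Let $\zeta_1,\dots,\zeta_b$ be independent standard Gaussian vectors of dimension at most $m$, where $b\le n$ and $n\ge4$. With probability at least $1-n^{-3}$, every $a\in\mathbb R^b$ satisfies

$$\Big\|\sum_ia_i\zeta_i\Big\|\le C\big(\sqrt{\ln n}\,\|a\|_1+\sqrt{m+\ln n}\,\|a\|_2\big).$$

*Proof of Lemma B.4.* Fix a unit vector $u$. The standard Gaussian vector $(\langle u,\zeta_i\rangle)_i$ lies in the cube of half-width $2\sqrt{\ln n}$ with probability at least $1/2$. By Gaussian isoperimetry, it is within distance $t$ of that cube with probability at least $1-e^{-t^2/2}$. In that case, for all $a$,

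$$\sum_ia_i\langle u,\zeta_i\rangle\le2\sqrt{\ln n}\,\|a\|_1+t\|a\|_2 .$$

Take $t^2=2m\ln5+6\ln n$ and a union bound over a $1/2$-net of the sphere of size at most $5^m$. □

*Proof of Theorem 3.3.* Let $\nu=(\ln n)^{-C_0}$, where $C_0$ is a large absolute constant and the constant in the theorem is at least $C_0$. The hypotheses give

$$d/n\le\nu,\qquad S/n\le\nu\sqrt{m/d},\qquad\sum_i\|\delta_i\|^2\le S\ln n.\tag{8}$$

Write $A\preceq A'$ if $A\le(\ln n)^{c_1}A'$ for an absolute constant $c_1$ that does not depend on $C_0$. In particular, $T\preceq1$ and $n\preceq b$.

For $i\in I_t$, let $q_i=-\ell'(y_if(\tilde x_i))$, evaluated before step $t$. Define

$$M_t=\frac I2+\frac1b\sum_{i\in I_t}y_ix_ix_i^\top,\qquad\tilde M_t=\frac I2+\frac1b\sum_{i\in I_t}y_i\tilde x_i\tilde x_i^\top,\qquad\hat M_t=\frac I2+\frac2b\sum_{i\in I_t}q_iy_i\tilde x_i\tilde x_i^\top .$$

Let $\Lambda,\tilde\Lambda,\hat\Lambda$ be the corresponding products over $t=1,\dots,T$. The SGD update is $W_t=2W_{t-1}\hat M_t$, so $W_T=\tau2^T\Gamma\hat\Lambda$. Our goal is to prove

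$$\|\Gamma(\hat\Lambda-J)\|_F\preceq\sqrt{\nu m}.\tag{9}$$

*Events that do not involve the adversary.* Put $U_t=\Gamma M_1\cdots M_{t-1}$ and $V_t=M_{t+1}\cdots M_T$. Both are independent of the clean batch $I_t$. With probability at least $1-1/n-Ce^{-m/C}$, the following hold for all $t$ and for both halves of the network.

- **(E1)** $\|M_t-\bar M\|\preceq\sqrt\nu$, and the matrix of clean inputs in $I_t$ has norm $\preceq\sqrt n$.
- **(E2)** $\|\Gamma\|\le3\sqrt d$ and $\|\Gamma\theta_1\|\ge\sqrt m/2$.
- **(E3)** $\|\Gamma N\|_F\preceq\sqrt m\,\|N\|_F$ for $N=\Lambda-J$ and for $N=M_1\cdots M_{t-1}$.
- **(E4)** $\|V_t^\top x_i\|\preceq\|V_t\|_F$ for all $i\in I_t$.
- **(E5)** $\|\sum_{i\in I_t}a_iU_tx_i\|\preceq\|U_t\|\,(\|a\|_1+\sqrt m\,\|a\|_2)$ for all $a$.

Event (E1) follows from Bernstein's inequality on a net, since $\langle v,x\rangle$ has bounded subgaussian norm for every unit $v$. Event (E2) is standard. Events (E3) and (E4) follow from independence and the fact that a fixed matrix $N$ satisfies $\|Ng\|\le C\sqrt{\ln n}\,\|N\|_F$ with probability at least $1-n^{-4}$.

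For (E5), condition on $U_t$. The signal parts of the inputs contribute at most $\|U_t\|\|a\|_1$. The noise parts depend only on the projections of the $g_i$ onto the row space of $U_t(I-\Theta\Theta^\top)$. That space has dimension at most $m$, so Lemma B.4 applies.

We now fix any admissible perturbation. The proof of (9) is deterministic from here on.

*Size of the poisoning terms.* Let

$$D_t=\tilde M_t-M_t=\frac1b\sum_{i\in I_t}y_i\big(\delta_ix_i^\top+x_i\delta_i^\top+\delta_i\delta_i^\top\big).$$

By (8) and (E1),

$$\|D_t\|\preceq\sqrt{S/n}\le\sqrt\nu.\tag{10}$$

For large $C_0$, it follows that $M_t$ and $\tilde M_t$ are within $1/(2T)$ of $\bar M$.

*The logistic weights.* We claim that $\|\hat M_t-\tilde M_t\|\le n^{-2}$ for all $t$ and both halves. Suppose this holds before step $t$. Then Lemma B.3 gives

$$\|W_{t-1}^\pm\|\le3e\sqrt d\,\tau2^T\le n^{-3},$$

because $2^T\le4n^{14}$. By (E1), $\|\tilde x_i\|\le n$. Hence $|f(\tilde x_i)|\le n^{-4}$ and $|q_i-1/2|\le n^{-4}/4$, which proves the claim at step $t$. Telescoping now gives $\|\hat\Lambda-\tilde\Lambda\|\le eTn^{-2}$.

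*Expansion in the poisoning terms.* Telescoping twice, we obtain

$$\Gamma(\tilde\Lambda-\Lambda)=\sum_tU_tD_tV_t+\Gamma Z,\qquad\|Z\|\le eT^2\max_t\|D_t\|^2\preceq S/n .$$

By (8), the remainder satisfies $\|\Gamma Z\|\preceq\sqrt d\,S/n\le\nu\sqrt m$. We bound the first-order terms in two cases.

- If $t>T/2$, then Lemma B.3 gives $\|M_1\cdots M_{t-1}\|_F\preceq1$. By (E3), $\|U_t\|\preceq\sqrt m$. With (10), this gives $\|U_tD_tV_t\|\preceq\sqrt{\nu m}$.
- If $t\le T/2$, then $\|V_t\|_F\preceq1$ and $\|U_t\|\preceq\sqrt d$. By (E4) and (8), the terms $\delta_ix_i^\top$ and $\delta_i\delta_i^\top$ contribute $\preceq\sqrt d\,S/n\le\nu\sqrt m$. For the terms $x_i\delta_i^\top$, take a unit vector $w$ and apply (E5) with $a_i=y_i\delta_i^\top V_tw$. Their contribution is
$$\preceq\frac{\sqrt d}n\big(S+\sqrt{mS}\big)=\sqrt d\,\frac Sn+\sqrt m\,\sqrt{\frac dn\cdot\frac Sn}\le2\nu\sqrt m .$$

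Finally, (E1) and Lemma B.3 give $\|\Lambda-J\|_F\preceq\sqrt\nu$, so (E3) gives $\|\Gamma(\Lambda-J)\|\preceq\sqrt{\nu m}$. Adding these bounds and using $\nu\ge1/n$, we find $\|\Gamma(\hat\Lambda-J)\|\preceq\sqrt{\nu m}$. Lemma B.3 converts this into (9).

*Test error.* We have shown that

$$\frac{W_T^+}{\tau2^T}=(\Gamma^+\theta_1)\theta_1^\top+Y^+,\qquad\frac{W_T^-}{\tau2^T}=(\Gamma^-\theta_2)\theta_2^\top+Y^-,\qquad\|Y^\pm\|_F\preceq\sqrt{\nu m}.$$

For large $C_0$, a fresh input satisfies both bounds $\|Y^\pm x\|\le\sqrt m/5$ with probability at least $1-1/n$. If $y=1$, then $|\langle\theta_1,x\rangle|=1$ and $\langle\theta_2,x\rangle=0$. By (E2),

$$\frac{\|W_T^+x\|}{\tau2^T}\ge\frac{\sqrt m}2-\frac{\sqrt m}5>\frac{\sqrt m}5\ge\frac{\|W_T^-x\|}{\tau2^T},$$

so $f(x)>0$. The case $y=-1$ is symmetric. □

#### B.2.4. Proofs of the extensions

*Proof of Corollary 3.4.* For $j\ge1$, replace the ReLU derivative at $u$ by $\min\{1,\max\{0,ju\}\}$. This gives a continuous learner. The proof of Theorem 3.1 supplies, with probability at least $1-\beta$, a perturbation within the stated budgets and a matrix $A_j'$ such that

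$$W_jA_j'(I-\Pi)=0,\qquad\|A_j'-\Theta\|_F\le C\sqrt{K/d}.$$

The constants do not depend on $j$. By the reverse Fatou lemma, with probability at least $1-\beta$ this happens for infinitely many $j$.

Pass to a subsequence along which the perturbations, the matrices $A_j'$ and all the derivative values converge. By induction over the updates, the states converge as well. The limiting run is valid, because a nonzero limiting pre-activation eventually receives the correct derivative. It satisfies $WA'(I-\Pi)=0$, so (5) applies. □

*Proof of Proposition 3.5.* Write the sample as $x_i=H^{\varepsilon_i}x_i^\circ$, where the pairs $(x_i^\circ,y_i)$ are independent draws from the data distribution and $\varepsilon$ is uniform in $\mathbb Z_2^n$. For $s\in\Sigma_2^n$, let

$$x_i(s)=\big(s_i(0)I+s_i(1)H\big)x_i^\circ,\qquad F(s)=W\big(x_1(s),\dots,x_n(s)\big)\,\Theta .$$

Translating $s$ multiplies every input by $H$. Since $H\Theta=-\Theta$, it negates $F$. Apply Theorem 2.2 with $E=\{0\}$ and $V=\mathbb R^{m\times r}$. The bound on the cost follows from $\|x_i(s)-x_i\|=2\|\Theta^\top x_i\|\,\mathrm{TV}(s_i,\varepsilon_i)$. □
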